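# SURE-Tuned Kernel Estimators Are Dominated by a Uniform Margin, Whereas Empirical Bayes Estimators Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyper-parameters of a kernel-based estimator are usually tuned by maximizing the marginal likelihood, which gives the empirical Bayes (EB) estimator, or by minimizing Stein's unbiased risk estimate (SURE). SURE is asymptotically optimal among tuning rules, and EB is not. This paper shows that the comparison changes when all estimators are allowed to compete. Consider the Gaussian white noise model and a kernel whose eigenvalues decay polynomially or exponentially. An explicit correction of the SURE-tuned estimator lowers its mean squared error (MSE) by at least a fixed multiple of $\sigma^2/N$, for every true parameter and every sample size $N$. The same holds throughout a one-parameter family of tuning criteria, with marginal likelihood as the only exception: no estimator improves on EB by a fixed margin. For a fixed model order, general weighting functions, and any number of hyper-parameters, a similar dichotomy holds at order $N^{-2}$. Penalized marginal likelihood cannot be improved at this order, and every regular tuning rule that cannot be improved satisfies, in the limit, a penalized likelihood equation.

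## I. Introduction

Smoothing splines, Gaussian process regression, and kernel-based system identification all require hyper-parameters to be chosen from data. Two methods prevail. One maximizes the marginal likelihood. The other minimizes an unbiased estimate of the prediction error, known as SURE or Mallows' $C_L$ [1], [2].

Their relative merits have been debated since [3]. SURE asymptotically matches the best fixed hyper-parameter, whereas marginal likelihood generally does not [3]–[6]. Marginal likelihood is less variable, especially when the kernel describes the true parameter well [7]–[9]. The excess MSE (XMSE) of [10] quantifies these effects at order $N^{-2}$. In these comparisons, the winner depends on the true parameter.

Ju, Wang, He, Wahlberg, and Hjalmarsson [11] recently found a structural property of marginal likelihood. The EB estimator has the same XMSE as the Bayes estimator whose weighting function is the envelope $\max_\eta\pi(\theta|\eta)$. They closed by asking for estimators that outperform EB. A proper Bayes estimator cannot be outperformed everywhere, so their result suggests a comparison that does not depend on the true parameter: which tuning rules leave room for a *uniform* improvement?

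The closest earlier results concern admissibility. An admissible linear estimator of a Gaussian mean is symmetric [12], and an admissible nonlinear one is a gradient [13]. Improvement through Stein's identity is studied in [14], and second-order admissibility in [15], [16]. The asymmetry used below comes from this line of work. Inadmissibility alone, however, does not separate SURE from EB. For ridge regression with orthogonal regressors, the two estimators coincide [6] and are inadmissible [17]. What separates them is the size of the possible gain. To the best of our knowledge, no such separation was known.

This paper makes three contributions.

1) For infinite model order, an estimator is constructed whose MSE lies below that of the SURE-tuned estimator by a uniform margin. The result is non-asymptotic. It requires no smoothness of the true parameter and allows the criterion to have several local minima.

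2) In the same model, no estimator is shown to achieve such a margin over EB.

3) For fixed model order, penalized marginal likelihood is shown to be unimprovable at order $N^{-2}$, and a converse is proved for all regular tuning rules.

Section II states the problems. Section III treats infinite model order, Section IV treats fixed model order, and Section V concludes. All proofs are in the Appendix.

**Notation.** The norm and inner product of $\mathbb R^n$ and $\ell^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ may change between lines. In the infinite-order model, it depends only on the sequence $(k_i)$ and the exponent $q$ defined below.

## II. Preliminaries and Problem Statement

Throughout, $\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$, where $\theta_0$ is the true parameter. The noise variance $\sigma^2$ is known.

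### A. Tuned estimators of fixed order

Consider $Y=\Phi\theta+E$ with $\Phi\in\mathbb R^{N\times n_\theta}$ and $E\sim\mathcal N(0,\sigma^2I_N)$. Let $\pi(\theta|\eta)$, $\eta\in\mathcal D_\eta\subset\mathbb R^{n_\eta}$, be a family of probability densities, called weighting functions.

**Assumption 1.**

1) The order $n_\theta$ is fixed, $\Phi$ is deterministic with full column rank, and $\Phi^\top\Phi/N\to\Sigma\succ0$.

2) The set $\mathcal D_\eta$ is compact. The function $\pi(\theta|\eta)$ is positive and jointly $C^2$. It and its derivatives up to order two are bounded.

3) $\|\nabla_\theta\log\pi(\theta|\eta)\|\le C(1+\|\theta\|)$ and $\int(1+\|\theta\|^2)\max_\eta\pi(\theta|\eta)\,d\theta<\infty$.

Items 2) and 3) hold for the Gaussian families $\mathcal N(0,P(\eta))$ with a $C^2$ kernel matrix $P(\eta)\succ0$. They also hold for the Student-$t$ family of [11] with more than two degrees of freedom.

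The least-squares estimate is $x\sim\mathcal N(\theta_0,V_N)$, where $V_N=\sigma^2(\Phi^\top\Phi)^{-1}$. Let $m_N(x|\eta)$ be its marginal density under $\pi(\cdot|\eta)$. A *tuning rule* is a measurable map $\hat\eta_N(x)\in\mathcal D_\eta$. Inserting it into the posterior mean gives the *tuned estimator*
$$
\hat\theta_N=x+V_Nb_N(x),\qquad b_N(x)=\nabla_x\log m_N(x|\eta)\big|_{\eta=\hat\eta_N(x)}.\tag{1}
$$
The EB rule maximizes $m_N(x|\eta)$.

### B. Tuned estimators of infinite order

If $\Phi^\top\Phi=N\Sigma$, the sufficient statistic $(\Phi^\top\Phi)^{-1/2}\Phi^\top Y$ equals $\sqrt N\Sigma^{1/2}\theta_0$ plus white noise. The standard idealization for infinite order is therefore
$$
Y=\sqrt N\,\Sigma^{1/2}\theta_0+E,\qquad\theta_0\in\ell^2,\tag{2}
$$
where $E$ is Gaussian white noise of variance $\sigma^2$. We use the Gaussian family $\mathcal N(0,\eta K)$, $\eta\ge0$, with a fixed positive definite kernel $K$.

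**Assumption 2.** The positive operator $\Sigma$ and its inverse are bounded. The operator $K$ is compact, and the eigenvalues $k_1\ge k_2\ge\cdots$ of $\Sigma^{1/2}K\Sigma^{1/2}$ satisfy either

- **(P)** $k_i\asymp i^{-\beta}$ for some $\beta>1$, or
- **(E)** $k_i\asymp\alpha^i$ for some $0<\alpha<1$.

By the min-max principle, it suffices to check the decay for $K$ itself. Case (P) covers Sobolev spline and Matérn kernels. Case (E) covers the kernels $[K]_{k,l}=\alpha^{(k+l)/2}\rho^{|k-l|}$, $|\rho|<1$, because their Toeplitz factor is bounded and boundedly invertible. Taking $\rho=\sqrt\alpha$ gives the tuned-correlated (TC) kernel $\alpha^{\max(k,l)}$.

Put $\mu=\sqrt N\Sigma^{1/2}\theta_0/\sigma$ and $c=N\eta/\sigma^2$. In the eigenbasis, $Y/\sigma$ has independent coordinates $x_i\sim\mathcal N(\mu_i,1)$. The posterior mean of $\mu$ is
$$
\hat\mu(c)=(h_ix_i)_{i\ge1},\qquad h_i=\frac{ck_i}{1+ck_i},\qquad\lambda_i=1-h_i .
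$$
For $q\ge1$, consider the following subfamily of the criteria of Efron [8]:
$$
\mathscr F_q(c)=\sum_i\int_{\lambda_i}^1\omega^{q-2}(1-\omega x_i^2)\,d\omega,\qquad
\dot{\mathscr F}_q(c)=\sum_i\lambda_i^{q-1}h_i(1-\lambda_ix_i^2).\tag{3}
$$
A dot denotes differentiation with respect to $\log c$. The two main cases are
$$
\mathscr F_1=\sum_i[\log(1+ck_i)-h_ix_i^2],\qquad 2\mathscr F_2=\sum_i[(\lambda_i^2-1)x_i^2+2h_i].
$$
Thus $q=1$ is marginal likelihood and $q=2$ is SURE. Let $\hat c$ be the smallest minimizer of $\mathscr F_q$ on $[0,\infty)$. Write $\hat\mu=\hat\mu(\hat c)$ and $\hat\theta_q=\sigma(N\Sigma)^{-1/2}\hat\mu$.

**Lemma 1.** *Under Assumption 2, $\hat c$ exists almost surely, and $\mathrm{MSE}(\hat\theta_q)<\infty$ for every $\theta_0\in\ell^2$.*

### C. Motivation and problem statement

**Example 1.** Suppose that $\hat c$ is a unique, interior, and nondegenerate minimizer. Implicit differentiation of (3) gives
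$$
\frac{\partial\hat\mu_i}{\partial x_l}-\frac{\partial\hat\mu_l}{\partial x_i}
=\frac{2x_ix_l\,\lambda_ih_i\,\lambda_lh_l}{\ddot{\mathscr F}_q(\hat c)}\,\big(\lambda_l^{q-1}-\lambda_i^{q-1}\big).\tag{4}
$$
The Jacobian of a Bayes estimator is a posterior covariance, so it is symmetric. The right-hand side of (4) vanishes identically only for $q=1$.

This asymmetry raises two problems.

- In model (2), can it be converted into a reduction of the MSE that is bounded away from zero over all $\theta_0$? Is such a reduction possible for EB?
- For fixed order and general weighting functions, which tuning rules can be improved at the order $N^{-2}$ measured by the XMSE?

## III. Uniform Improvement of Infinite-Order Estimators

Define the largest uniform gain
$$
\mathcal G_q=\sup_{\tilde\theta}\ \inf_{\theta_0\in\ell^2}\ \frac N{\sigma^2}\big[\mathrm{MSE}(\hat\theta_q)-\mathrm{MSE}(\tilde\theta)\big],
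$$
where $\tilde\theta$ ranges over all estimators. By rescaling, $\mathcal G_q$ does not depend on $N$ or $\sigma^2$. It is nonnegative, and it is finite by Lemma 1. The main result is as follows.

**Theorem 1.** *Under Assumption 2, $\mathcal G_q=0$ if and only if $q=1$. More precisely:*

1) *For each $q>1$, and in particular for SURE, there is $\Delta>0$, depending only on $K$, $\Sigma$, and $q$, such that the estimator $\tilde\theta_q$ in (11) satisfies*
$$
\mathrm{MSE}(\tilde\theta_q)\le\mathrm{MSE}(\hat\theta_q)-\Delta\frac{\sigma^2}N\qquad\text{for all }\theta_0\in\ell^2\text{ and all }N.\tag{5}
$$

2) *For each $N$ and each $\epsilon>0$, there is a proper prior on $\ell^2$ under which the average MSE of the EB estimator $\hat\theta_1$ is within $\epsilon$ of the Bayes risk.*

**Remark 1.** Averaging (5) shows that the SURE-tuned estimator misses the Bayes risk by at least $\Delta\sigma^2/N$ under every prior with finite Bayes risk. Thus EB is extended Bayes and SURE is not. Also by (5), $\tilde\theta_2$ inherits every MSE oracle inequality of the SURE-tuned estimator.

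**Remark 2.** Theorem 1 does not claim that EB is admissible, or that it has a smaller MSE than SURE. The order $\sigma^2/N$ in (5) is exact because $\mathcal G_q<\infty$. The constant $\Delta$ obtained below is not optimized and can be very small.

### A. A one-sided bound on the asymmetry

Formula (4) cannot be used directly, because $\hat c$ may jump between local minima. The key fact is that the jumps contribute an asymmetry of the same sign.

Let $q>1$. For $j\ge1$, define a scale $c_j$ and two index blocks of size $n_j$ by
$$
\begin{aligned}
\text{(P)}:\quad& n_j=R^j,&&c_j=n_j^\beta,&&A_{j1}=(n_j,2n_j],&&A_{j2}=((R-1)n_j,Rn_j],\\
\text{(E)}:\quad& n_j=1,&&c_j=\alpha^{-Rj},&&A_{j1}=\{Rj+1\},&&A_{j2}=\{Rj+R\}.
\end{aligned}
$$
The integer $R\ge3$ is chosen so that $k_l\le k_i/2$ whenever $i\in A_{j1}$ and $l\in A_{j2}$. All blocks are disjoint. Put $I_j=[c_j,c_{j+1})$.

For a given $j$ and $a=1,2$, write the part of $x$ in $A_{ja}$ as $r_ae_a$, where $r_a>0$ and $\|e_a\|=1$. Suppressing $j$, define
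$$
y_a=\frac{r_a^2}{n_j},\qquad\bar\lambda_a(c)=\sum_{i\in A_{ja}}[e_a]_i^2\lambda_i(c),\qquad t_a=\frac{n_j-1}{r_a}-r_a\bar\lambda_a(\hat c).\tag{6}
$$
A pair $(g_1,g_2)$ is identified with $g_1e_1+g_2e_2\in\ell^2$. The derivative $\partial_a$ is taken in $r_a$, with $e_1$, $e_2$, and the coordinates outside the two blocks held fixed.

A *cutoff* is a nonnegative function $w(x)$ that is Lipschitz in $r=(r_1,r_2)$ and compactly supported in $(0,\infty)^2$, both uniformly in the other variables. Set
$$
G_j(w)=(-\partial_2w-t_2w,\ \ \partial_1w+t_1w).\tag{7}
$$

**Lemma 2.** *The minimizer $\hat c$ is nondecreasing in $r_1$ and $r_2$. There are constants $\Gamma\ge2$ and $\kappa>0$, independent of $j$ and $\mu$, such that $\hat c\in I_j$ implies $y_1,y_2\le\Gamma$, and every cutoff satisfies*
$$
\mathbb E\langle G_j(w),\hat\mu-\mu\rangle\ge\kappa\,\mathbb E\big[w\sqrt{y_1y_2}\,\mathbf 1_{\{\hat c\in I_j\}}\big].\tag{8}
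$$

### B. Design of the improved estimator

By (8), a small step along $-G_j(w)$ reduces the error to first order, whatever $\mu$ is. The cutoffs must keep the second-order cost bounded over infinitely many scales.

*Case (E).* Let $d_j=\inf_{I_j}\mathscr F_q-\min\mathscr F_q$. Fix $\delta>0$ and a smooth $\chi:(0,\infty)\to[0,1]$ with compact support that equals one on $[\delta,\sqrt\Gamma]$. Put
$$
g=-\epsilon\sum_jG_j(w_j),\qquad w_j=(1-d_j)_+\,\chi(r_1)\chi(r_2).\tag{9}
$$

*Case (P).* Fix $\gamma>0$ such that $h_i(c_j)\ge5\gamma$ for all $j$ and all $i\in A_{j1}\cup A_{j2}$. Fix smooth functions from $[0,\infty)$ to $[0,1]$ as follows.

| Function | Equals one on | Vanishes outside |
|---|---|---|
| $\chi_0$ | $[1/2,\Gamma]$ | $[1/4,2\Gamma]$ |
| $\chi_1$ | $[1+2\gamma,\Gamma]$ | $[1+\gamma,2\Gamma]$ |
| $\zeta$ | $[0,1+2\gamma]$ | $[0,1+3\gamma]$ |

Given an integer $J$, let $\epsilon=1/n_J$. Let $w_j=\chi_0(y_1)\chi_0(y_2)$ for $j\le J$, and $w_j=\chi_1(y_1)\chi_1(y_2)$ for $j>J$. With $t=(t_1,t_2)$ and $v_a=(1-\bar\lambda_a(\hat c)-4\gamma)_+$, put
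$$
g=-\sum_j\big[\epsilon G_j(w_j)+8\epsilon^2w_j^2\,t+\epsilon^2L_j\big],\qquad L_j=\big(v_a\zeta(y_a)^2r_a\big)_{a=1,2}.\tag{10}
$$
The second term offsets the quadratic cost of the first. The third shrinks blocks that $\hat\mu$ retains although their energy is near or below the noise level.

The constants $\delta$, $\epsilon$, and $J$ are fixed in the Appendix. In both cases the sum has finitely many nonzero terms almost surely. The improved estimator is
$$
\tilde\theta_q=\hat\theta_q+\frac{\sigma}{\sqrt N\,\|\Sigma\|}\,\Sigma^{1/2}g.\tag{11}
$$

## IV. Second-Order Improvement of Fixed-Order Estimators

We return to the setting of [11]. Call $\hat\theta_N$ *second-order improvable* if there are estimators $\tilde\theta_N$, a ball $B$, and $\delta>0$ such that, for all large $N$,
$$
\mathrm{MSE}(\tilde\theta_N)\le\mathrm{MSE}(\hat\theta_N)-\delta N^{-2}\mathbf 1_{\{\theta_0\in B\}}\qquad\text{for all }\theta_0\in\mathbb R^{n_\theta}.
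$$
Call a tuning rule *regular* on an open set $\mathcal U$ if it is $C^1$ there and converges locally in $C^1$ to a map $\eta_\star:\mathcal U\to\operatorname{int}\mathcal D_\eta$ whose Jacobian has rank $n_\eta$.

### A. Characterization of marginal likelihood

**Theorem 2.** *Let Assumption 1 hold.*

1) *Let $\hat\eta_N$ minimize $-\log m_N(x|\eta)+\mathscr P(\eta)$ for a continuous penalty $\mathscr P$. Let $\pi_\star$ be the density proportional to $\max_\eta e^{-\mathscr P(\eta)}\pi(\theta|\eta)$. Then every sequence of estimators $\tilde\theta_N$ satisfies*
$$
\limsup_{N\to\infty}N^2\int\big[\mathrm{MSE}(\hat\theta_N)-\mathrm{MSE}(\tilde\theta_N)\big]\pi_\star(\theta_0)\,d\theta_0\le0.\tag{12}
$$
*In particular, $\hat\theta_N$ is not second-order improvable.*

2) *Conversely, suppose that a tuning rule is regular on $\mathcal U$ and that $\hat\theta_N$ is not second-order improvable. Then each point of $\mathcal U$ has a neighborhood on which, for some $C^1$ penalty $\mathscr P$,*
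$$
\nabla_\eta\big[-\log\pi(\theta|\eta)+\mathscr P(\eta)\big]\big|_{\eta=\eta_\star(\theta)}=0.\tag{13}
$$

**Remark 3.** Item 1) limits what can be achieved in the closing question of [11]. For compact $\mathcal D_\eta$, a gain of order $N^{-2}$ over EB on one region must be paid for elsewhere. No uniqueness or interiority of the maximizing hyper-parameter is needed.

### B. Case study: SURE with Gaussian weighting families

Let $P(\eta)=cK(\alpha)$, where $\eta=(c,\alpha)$ now contains both the scale and the shape hyper-parameters. After removal of a constant and rescaling, the SURE criterion converges to [6, Proposition 9]
$$
W(\eta;\theta)=\theta^\top P^{-1}\Sigma^{-1}P^{-1}\theta-2\operatorname{Tr}(\Sigma^{-1}P^{-1}).
$$

**Corollary 2.1.** *Let Assumption 1 hold. Suppose that, for some $\theta$, $W(\cdot\,;\theta)$ has a unique minimizer, which is interior and has a positive definite Hessian. Suppose also that*
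$$
\operatorname{rank}\Big(v_0\Sigma^{-1}+\sum_{k=1}^{n_\eta}v_k\frac{\partial P(\eta)}{\partial\eta_k}\Big)>2n_\eta\qquad\text{for all }\eta\in\mathcal D_\eta,\ v\ne0.\tag{14}
$$
*Then the SURE-tuned estimator is second-order improvable. Condition (14) holds for the TC kernel when $\Sigma\propto I$ and $n_\theta\ge7$.*

## V. Conclusion

The Bayes counterpart found in [11] reflects a property that distinguishes marginal likelihood from other tuning criteria. For infinite model order, the SURE-tuned estimator can be improved by a fixed margin at every true parameter, and the EB estimator cannot. For fixed order, a regular tuning rule can be improved at order $N^{-2}$ unless its limit solves a penalized likelihood equation.

Theorem 1 concerns one scale hyper-parameter in the white noise model. The value of $\mathcal G_2$, and the extension of (5) to jointly tuned shape hyper-parameters, remain open.

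## Appendix

### A. Proof of Lemma 1

Let $s=s(c)=\sum_ih_i$. Then $s(c)\le s(c')\le(c'/c)s(c)$ for $0<c\le c'$. For $s\ge1$, comparison of sums with integrals gives
$$
\begin{aligned}
\text{(P)}:\quad&\textstyle\sum_ih_i^2\asymp s\asymp c^{1/\beta},&&\textstyle\sum_i\log(1+ck_i)\lesssim s,\\
\text{(E)}:\quad&\textstyle\sum_ih_i^2\asymp s\asymp\log(2+c),&&\textstyle\sum_i\log(1+ck_i)\lesssim s^2.
\end{aligned}\tag{A.1}
$$

For a sequence $\xi$, put $Z(\xi)=1+\sup_nn^{-3/5}|\sum_{i\le n}(\xi_i^2-1)|$. Suppose that $\xi$ is a standard Gaussian sequence shifted by an element of $\ell^2$. The partial sums then have $p$th absolute moments $O(n^{p/2})$, so all moments of $Z(\xi)$ are finite.

If $f$ is $L$-Lipschitz on $[0,1]$ and $f(0)=0$, summation by parts and Jensen's inequality give
$$
\Big|\sum_if(h_i)(\xi_i^2-1)\Big|\le LZ(\xi)\sum_nn^{3/5}(h_n-h_{n+1})\le LZ(\xi)s^{3/5}.\tag{A.2}
$$

Since $\int_{1-h}^1\omega^{q-2}(1-\omega)\,d\omega\gtrsim h^2$, (A.1) and (A.2) yield $\mathscr F_q(c)\ge s/C-Z(x)s^{3/5}$ for $s\ge1$. Moreover, $\mathscr F_q$ is continuous and $\mathscr F_q(0)=0$. Hence minimizers exist, and each satisfies
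$$
s(\hat c)\lesssim Z(x)^{5/2}.\tag{A.3}
$$
Finally, $\|\hat\mu\|^2\le\sum_ih_i(\hat c)x_i^2\lesssim Z(x)^{5/2}$ by (A.2). ∎

### B. Proof of Lemma 2

Fix $j$ and write $n=n_j$. Condition on $e_1$, $e_2$, and the coordinates outside the two blocks. Then
$$
\mathscr F_q(c)=\mathscr F^0(c)+\frac1q\sum_{a=1}^2r_a^2\,(p_a(c)-1),\qquad p_a=\sum_{i\in A_{ja}}[e_a]_i^2\lambda_i^q,
$$
where $\mathscr F^0$ does not depend on $r$, and $p_a$ is strictly decreasing.

*a) Monotonicity.* Let $c$ and $c'$ be minimizers for $r_a<r_a'$, with the other radius fixed. Adding their optimality inequalities gives $p_a(c')\le p_a(c)$, so $c'\ge c$. It also follows that the minimizer is unique for almost every $r$.

*b) Bounds at the minimizer.* For $c\in[c_j/2,2c_{j+1}]$, we have $ck_i\asymp1$ on both blocks and $\sum_i\lambda_i^{q-1}h_i\lesssim n$. Under (P), the latter follows from (A.1). Under (E), the sum is bounded by two geometric series, uniformly over all $c$, because $q>1$.

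If $\hat c\in I_j$, then $\dot{\mathscr F}_q(\hat c)=0$. Hence $\sum_i\lambda_i^qh_ix_i^2\lesssim n$ at $\hat c$, which gives $y_a\le\Gamma$ and
$$
\ddot{\mathscr F}_q(\hat c)\le q\sum_i\lambda_i^{q-1}h_i(1+\lambda_ix_i^2)\lesssim n.\tag{B.1}
$$

*c) The asymmetry.* We show that, in the sense of distributions on $(0,\infty)^2$,
$$
\partial_2t_1-\partial_1t_2\ge\kappa\,\frac{r_1r_2}n\,\mathbf 1_{\{\hat c\in I_j\}}.\tag{B.2}
$$
Restrict $r$ to a compact set, and choose $\bar c$ larger than all the corresponding minimizers. Let $\nu_m$ be the probability measure on $[0,\bar c]$ with density proportional to $e^{-m\mathscr F_q}$. Define $t_a^m$ by replacing $\bar\lambda_a(\hat c)$ in (6) with $\int\bar\lambda_a\,d\nu_m$. Then $t^m$ is smooth in $r$, and $t^m\to t$ boundedly almost everywhere as $m\to\infty$.

Write $\delta f=f(c)-f(c')$. Differentiation gives
$$
\partial_2t_1^m-\partial_1t_2^m=\frac{mr_1r_2}q\iint D(c,c')\,\nu_m(dc)\,\nu_m(dc'),
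$$
$$
D=\delta\bar\lambda_1\,\delta p_2-\delta\bar\lambda_2\,\delta p_1
=\sum_{i\in A_{j1},\,l\in A_{j2}}[e_1]_i^2[e_2]_l^2\,\delta\lambda_i\,\delta\lambda_l\Big(\frac{\delta(\lambda_l^q)}{\delta\lambda_l}-\frac{\delta(\lambda_i^q)}{\delta\lambda_i}\Big).
$$
Here $\delta\lambda_i\delta\lambda_l\ge0$, and $\lambda_l\ge\lambda_i$ at both $c$ and $c'$. The chord slopes of the convex function $\lambda^q$ increase with both endpoints. Hence $D\ge0$ for all $c,c'$.

On $[c_j/2,2c_{j+1}]$, the values $\lambda_i,\lambda_l$ stay in a fixed compact subset of $(0,1)$, and $\lambda_l-\lambda_i\gtrsim1$ because $k_l\le k_i/2$. Strict convexity therefore gives $D\gtrsim(c-c')^2/c_j^2$ there.

Suppose that the minimizer is unique and lies in $I_j$. Then $\nu_m$ concentrates at $\hat c$. By (B.1), $\mathscr F_q(c)-\mathscr F_q(\hat c)\lesssim n(c-\hat c)^2/c_j^2$ near $\hat c$. So, for large $m$, the density of $\nu_m$ is at most $C\sqrt{mn}/c_j$. With $\nu_m\otimes\nu_m$-probability at least $1/2$, both points then lie in $[c_j/2,2c_{j+1}]$ and $|c-c'|\gtrsim c_j/\sqrt{mn}$. Thus $\liminf_m m\iint D\,d\nu_m\,d\nu_m\gtrsim1/n$.

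Integration by parts and Fatou's lemma now give (B.2) against every nonnegative, compactly supported Lipschitz test function.

*d) The risk inequality.* The conditional density of $r$ is
$$
f(r)\propto\prod_ar_a^{n-1}\exp\big(-r_a^2/2+r_a\langle e_a,\mu\rangle\big).
$$
Therefore
$$
\langle e_a,\hat\mu-\mu\rangle=t_a-\partial_a\log f.\tag{B.3}
$$
Since $\partial_2w\,\partial_1f-\partial_1w\,\partial_2f$ integrates to zero,
$$
\int\langle G_j(w),tf-\nabla f\rangle\,dr=\int\big[t_2\,\partial_1(wf)-t_1\,\partial_2(wf)\big]\,dr.
$$
Applying (B.2) to the test function $wf$ and taking expectations proves (8). ∎

### C. Proof of Item 1) in Theorem 1

It suffices to show that $\mathbb E\|g\|^2<\infty$ and that, for a constant $\Delta_0>0$,
$$
\mathcal R(g):=\mathbb E\big[2\langle g,\hat\mu-\mu\rangle+\|g\|^2\big]\le-\Delta_0\qquad\text{for all }\mu\in\ell^2.\tag{C.1}
$$
Indeed, by the change-of-loss device of Shinozaki [18], (11) changes the MSE by
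$$
\frac{\sigma^2}{N\|\Sigma\|}\,\mathbb E\Big[2\langle g,\hat\mu-\mu\rangle+\frac{\langle g,\Sigma g\rangle}{\|\Sigma\|}\Big]\le-\frac{\sigma^2\Delta_0}{N\|\Sigma\|}.
$$
The blocks are disjoint, so $\mathcal R(g)$ is the sum of the contributions of the individual scales.

For $0<c\le c_1$, (3) gives $\dot{\mathscr F}_q\le c\,[\sum_ik_i-k_1\lambda_1(c_1)^{q+1}x_1^2]$. Hence there is $M_1$ such that
$$
|x_1|\ge M_1\quad\Longrightarrow\quad\hat c\in I_j\ \text{ for some }j\ge1.\tag{C.2}
$$
The probability of $|x_1|\ge M_1$ is smallest at $\mu_1=0$. Denote this value by $p_0>0$.

**Case (E).**

*a) Few scales are nearly optimal.* We claim that, uniformly in $\mu$,
$$
\sum_j\mathbb P(d_j\le1)\le C.\tag{C.3}
$$
Choose an integer $m$ such that, for all $j>2m$ and $i=R(j-m)+1$,
$$
\lambda_i^q\le1/9\ \text{ for }c\ge c_j,\qquad\lambda_i^q>1/2\ \text{ for }c\le c_{j-2m+1}.
$$
Fix such $j$ and $i$. If $d_j\le1$, some $c\in[c_j,c_{j+1}]$ satisfies $\mathscr F_q(2c)-\mathscr F_q(c)\ge-1$. On $[c,2c]$ we have $\dot{\mathscr F}_q\le C-x_i^2/C$. Thus $|x_i|\le M$ for a constant $M$.

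Condition on all coordinates except $x_i$. If $d_j\le1$ is possible, let $r_*\le M$ be the largest value of $|x_i|$ for which it holds. Let $F_*$ be the minimum of the criterion at $|x_i|=r_*$.

Now take $x_i^2=r_*^2+aq$ with $a\in[8,9]$. Up to a constant, this adds $a\lambda_i^q$ to the criterion. The new criterion is at least $F_*$ everywhere. Its infimum on $I_j$ is at most $F_*+2$, and it exceeds $F_*+4$ on $[0,c_{j-2m+1}]$. Consequently,
$$
T:=\min\{j':d_{j'}\le2\}\in(j-2m,j].
$$

The density of $|x_i|$ is proportional to $e^{-r^2/2}\cosh(\mu_ir)$, and the second factor is nondecreasing. Hence, uniformly in $\mu_i$,
$$
\mathbb P(|x_i|\le r_*)\lesssim\mathbb P(r_*^2+8q\le x_i^2\le r_*^2+9q).
$$
It follows that $\mathbb P(d_j\le1)\lesssim\mathbb P(j-2m<T\le j)$. Summing over $j>2m$ proves (C.3).

*b) The selected radii are rarely small.* Let $i\in A_{j1}\cup A_{j2}$ and $\delta\le1/2$. Changing $x_i^2$ by an amount $a$ changes $d_j$ by at most $|a|$. So, if $\hat c\in I_j$ for some value $|x_i|\le\delta$, then $d_j\le1$ for all values $|x_i|\le1$. The same density formula gives $\mathbb P(|x_i|\le\delta)\lesssim\delta\,\mathbb P(|x_i|\le1)$. Therefore
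$$
\mathbb P(\hat c\in I_j,\ |x_i|\le\delta)\lesssim\delta\,\mathbb P(d_j\le1).
$$
By (C.2) and (C.3), we can fix $\delta$ so that, with probability at least $p_0/2$, some $j$ has $\hat c\in I_j$ and $r_1,r_2\ge\delta$. For that $j$, we have $w_j=1$.

*c) The gain.* Each $w_j$ in (9) is a cutoff, and $\|G_j(w_j)\|\le C\mathbf 1_{\{d_j\le1\}}$ almost surely. Thus (8) and (C.3) give $\mathbb E\|g\|^2\le C\epsilon^2$ and
$$
\mathcal R(g)\le-\kappa\delta^2p_0\,\epsilon+C\epsilon^2.
$$
A small fixed $\epsilon$ yields (C.1).

**Case (P).**

Let $g_j$ be the $j$th summand of $g$ in (10), including the minus sign. Then $\|g_j\|^2\lesssim n_j$. For $j>J$, $g_j$ vanishes unless $y_1\ge1+\gamma$ or $\hat c\gtrsim c_j$. By the definition of $Z$ and (A.3), either event forces $n_j\lesssim Z(x)^{5/2}$. Hence $\mathbb E\|g\|^2<\infty$.

*a) Contribution of one scale.* Write $w=w_j$ and $n=n_j$, and note that $\|\nabla w\|^2\lesssim1/n$. Since $\bar\lambda_a(\hat c)$ is nonincreasing in $r_a$, we have $\partial_at_a\ge-1/y_a-1$ as distributions. On the support of $w$, this bound is at least $-5$. By (B.3),
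$$
\begin{aligned}
\mathbb E\langle w^2t,\hat\mu-\mu\rangle&\ge\mathbb E\big[w^2\|t\|^2-10w^2-2w\|t\|\|\nabla w\|\big]\\
&\ge\mathbb E\big[\tfrac12w^2\|t\|^2-10w^2\big]-C/n.
\end{aligned}\tag{C.4}
$$

Next, $v_a$ is nondecreasing in $r_a$, and $\zeta(y_a)^2r_af$ is nonnegative and vanishes at both ends of $(0,\infty)$. Hence $\int v_a\,\partial_a(\zeta^2r_af)\,dr_a\le0$, and (B.3) gives
$$
\mathbb E\langle L_j,\hat\mu-\mu\rangle\ge\sum_a\mathbb E\,v_a\big[n\zeta^2(1-y_a\bar\lambda_a)+4y_a\zeta\zeta'\big].
$$
Where $v_a\zeta\ne0$, we have $y_a\bar\lambda_a\le(1+3\gamma)(1-4\gamma)\le1-\gamma$. Also, $4y_a\zeta|\zeta'|\le\gamma n\zeta^2/2+C/n$. With $\ell_j=n\sum_av_a\zeta(y_a)^2$, this yields
$$
\mathbb E\langle L_j,\hat\mu-\mu\rangle\ge\tfrac\gamma2\mathbb E\,\ell_j-C/n.\tag{C.5}
$$

Finally,
$$
\|g_j\|^2\le6\epsilon^2\big(w^2\|t\|^2+\|\nabla w\|^2\big)+192\epsilon^4w^2\|t\|^2+6\epsilon^4\ell_j.
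$$
For small $\epsilon$, combining this with (8), (C.4), and (C.5) gives
$$
\mathcal R(g_j)\le\mathbb E\Big[-2\kappa\epsilon w\sqrt{y_1y_2}\,\mathbf 1_{\{\hat c\in I_j\}}-\tfrac\gamma2\epsilon^2\ell_j+\epsilon^2w^2(160-\|t\|^2)+\frac{C\epsilon^2}{n_j}\Big].\tag{C.6}
$$

*b) Total cost.* Let $j>J$ and $w_j\ne0$. Then $1+\gamma\le y_1\le2\Gamma$, and
$$
t_1=\sqrt{n_j/y_1}\,\big(1-1/n_j-y_1\bar\lambda_1\big).
$$
There is $M$, independent of $J$, such that $y_1\bar\lambda_1\ge1+\gamma/2$ if $\hat c\le c_j/M$, and $y_1\bar\lambda_1\le1/3$ if $\hat c\ge Mc_j$. In both cases $t_1^2\gtrsim n_j$, so $\|t\|^2\ge160$ when $J$ is large.

For each $x$, the third term in (C.6) is therefore positive for at most $J+C$ values of $j$. The last two terms sum over $j$ to at most $CJ\epsilon^2$.

*c) Total gain.* Let $\mathcal E$ be the event that $|x_1|\ge M_1$ and that $y_1,y_2\ge1/2$ at every scale. The blocks and $x_1$ are independent, and a noncentral chi-squared variable is stochastically larger than a central one. Hence
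$$
\mathbb P(\mathcal E)\ge p:=p_0\prod_j\mathbb P(\chi^2_{n_j}\ge n_j/2)^2>0.
$$
On $\mathcal E$, (C.2) gives $\hat c\in I_j$ for some $j$, and then $y_1,y_2\in[1/2,\Gamma]$. If $w_j=1$, the first term in (C.6) is at most $-\kappa\epsilon$. Otherwise $j>J$ and some $y_a<1+2\gamma$. Since $v_a\ge\gamma$, we then have $\ell_j\ge\gamma n_j\ge\gamma/\epsilon$, and the second term is at most $-\gamma^2\epsilon/2$. Thus
$$
\mathcal R(g)\le-p\min(\kappa,\gamma^2/2)\,\epsilon+CJ\epsilon^2.
$$
Since $\epsilon=R^{-J}$, a large fixed $J$ yields (C.1). ∎

### D. Proof of Item 2) in Theorem 1

Let $q=1$. First fix a large $c$, and draw $\mu_i\sim\mathcal N(0,ck_i)$ independently. Then the variables $\xi_i=\lambda_i^{1/2}x_i$ are independent and standard Gaussian. Put
$$
Z=Z(\xi),\quad U=-\tfrac12\dot{\mathscr F}_1(c)=\tfrac12\sum_ih_i(\xi_i^2-1),\quad\mathcal I=\tfrac12\sum_ih_i^2,\quad\psi=(\lambda_ih_ix_i)_i.
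$$
We first show that
$$
\mathbb E\|\varrho\|^2\to0\ \text{ as }c\to\infty,\qquad\varrho:=\hat\mu(\hat c)-\hat\mu(c)-\psi U/\mathcal I.\tag{D.1}
$$

Hats on $h_i$, $\lambda_i$, and $s$ denote evaluation at $\hat c$. If $\hat c=ce^u>0$, then $1-\hat\lambda_i/\lambda_i=(1-e^{-u})\hat h_i$. The equation $\dot{\mathscr F}_1(\hat c)=0$ therefore reads
$$
(1-e^{-u})\sum_i\hat h_i^2\xi_i^2=\sum_i\hat h_i(\xi_i^2-1).\tag{D.2}
$$
By (A.1) and (A.2), there is $C_1$ such that $\hat s\ge C_1Z^{5/2}$ implies $|1-e^{-u}|\le CZ\hat s^{-2/5}\le1/2$. Hence
$$
\hat s\ge C_1Z^{5/2}\quad\Longrightarrow\quad\hat s\asymp s,\quad|u|\lesssim Zs^{-2/5}.\tag{D.3}
$$
Moreover, $\mathscr F_1(\hat c)\le\mathscr F_1(c)$ gives
$$
\sum_i(\hat\lambda_i-\lambda_i)x_i^2=(c-\hat c)\sum_ik_i\hat\lambda_i\xi_i^2\le\sum_i\log(1+ck_i).\tag{D.4}
$$

*a) The event $Z\le s^{1/20}$.* Suppose that $\hat s<C_1Z^{5/2}$, and let $m=\lceil\sqrt s\rceil$. For large $s$, we then have $\hat c\le c/2$ and $\sum_{m<i\le2m}\xi_i^2\ge m/2$. Also, $\hat\lambda_i\ge1/2$ for $i>m$, because $i\hat h_i\le\hat s$. The left-hand side of (D.4) is thus at least $mck_{2m}/8$. This is of order $s^{(1+\beta)/2}$ under (P), and exponentially large in $s$ under (E). Both contradict (A.1), so (D.3) applies.

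By (A.2) and (D.3),
$$
\sum_i\hat h_i^2\xi_i^2=2\mathcal I+O(Zs^{3/5}),\qquad\sum_i\hat h_i(\xi_i^2-1)=2U+O(|u|Zs^{3/5}).
$$
The second estimate applies (A.2) to $\dot h_i=h_i(1-h_i)$. Now (D.2) yields $u=U/\mathcal I+O(Z^2s^{-4/5})$.

Since $|\ddot h_i|\le\dot h_i$, Taylor's formula gives $\|\hat\mu(\hat c)-\hat\mu(c)-u\psi\|\lesssim u^2\|\psi\|$. Furthermore, $\|\psi\|^2\le\sum_ih_i\xi_i^2\lesssim s$. Hence $\|\varrho\|\lesssim Z^2s^{-3/10}\le s^{-1/5}$.

*b) The event $Z>s^{1/20}$.* If $\hat c\le c$, (D.4) gives $\|\hat\mu(\hat c)-\hat\mu(c)\|^2\lesssim s^2$. If $\hat c>c$, then $0\le\lambda_i-\hat\lambda_i\le\lambda_i\hat h_i$. The same squared norm is then at most $\hat s+Z\hat s^{3/5}$, and $\hat s\lesssim s+Z^{5/2}$ by (D.3). The term $\psi U/\mathcal I$ is bounded by a polynomial in $s$ and $Z$, by (A.2).

On this event, $\|\varrho\|^2$ is therefore bounded by a fixed polynomial in $Z$. The law of $Z$ does not depend on $c$, and all its moments are finite. This proves (D.1).

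*c) The prior.* Now let $\tau=\log c$ have the density $\rho(\tau)=\cos^2(\pi(\tau-T)/2)$ on $[T-1,T+1]$. Since $\sum_ik_i<\infty$, this defines a proper prior on $\ell^2$ with a finite second moment. The posterior density of $\tau$ is proportional to $\rho\,e^{-\mathscr F_1/2}$, and the Bayes estimator is $\hat\mu^{\rm B}=\mathbb E[\hat\mu(c)\,|\,x]$.

With $v=\psi/\mathcal I$, integration by parts in $\tau$ gives $\mathbb E[vU+v\dot\rho/\rho+\dot v\,|\,x]=0$. Consequently,
$$
\hat\mu-\hat\mu^{\rm B}=\mathbb E[\varrho-v\dot\rho/\rho-\dot v\,|\,x].
$$
Here $\|\dot v\|\le3\|v\|$, $\mathbb E[\|v\|^2\,|\,\tau]\le2/\mathcal I$, and $\mathbb E(\dot\rho/\rho)^2=\pi^2$. Since $\mathcal I\to\infty$, (D.1) gives $\mathbb E\|\hat\mu-\hat\mu^{\rm B}\|^2\to0$ as $T\to\infty$.

The average MSE of $\hat\theta_1$ exceeds the Bayes risk by $(\sigma^2/N)\,\mathbb E\|\Sigma^{-1/2}(\hat\mu-\hat\mu^{\rm B})\|^2$, which tends to zero. No uniform gain can exceed this amount, so $\mathcal G_1=0$. ∎

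### E. Proof of Theorem 2

By Assumption 1, $m_N\to\pi$ together with all derivatives up to order two, uniformly on compact sets.

*Item 1).* The function $\log\pi_\star$ is locally Lipschitz, with gradient bounded by $C(1+\|\theta\|)$. Draw $\theta\sim\pi_\star$, and write $x=\theta+V_N^{1/2}z$ with $z$ standard Gaussian. The Bayes estimator is $x+V_N\mathbb E[\nabla\log\pi_\star(\theta)\,|\,x]$. By (1) and Jensen's inequality, the integral in (12) is at most
$$
CN^{-2}\,\mathbb E\|b_N(x)-\nabla\log\pi_\star(\theta)\|^2.\tag{E.1}
$$

Almost surely, $\pi_\star$ is differentiable at $\theta$. Every accumulation point $\bar\eta$ of $\hat\eta_N(x)$ maximizes $e^{-\mathscr P(\eta)}\pi(\theta|\eta)$. A multiple of $\pi(\cdot|\bar\eta)$ then touches $\pi_\star$ from below at $\theta$, so their logarithmic gradients agree there. Hence $b_N(x)\to\nabla\log\pi_\star(\theta)$ almost surely.

To dominate the integrand, let $\vartheta$ follow the posterior for given $x$ and $\eta$. Integration by parts gives
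$$
\mathbb E\,(\vartheta-x)^\top V_N^{-1}(\vartheta-x)=n_\theta+\mathbb E\,(\vartheta-x)^\top\nabla\log\pi(\vartheta|\eta)\le C\big(1+\|x\|^2+\mathbb E\|\vartheta-x\|^2\big).
$$
For large $N$, this implies $\mathbb E\|\vartheta-x\|^2\le1+\|x\|^2$. Since $b_N(x)$ is a posterior mean of $\nabla\log\pi(\vartheta|\eta)$, we obtain $\|b_N(x)\|\le C(1+\|x\|)$. By dominated convergence, (E.1) is $o(N^{-2})$. This proves (12), which excludes second-order improvement because $\pi_\star>0$.

*Item 2).* On $\mathcal U$, $b_N$ converges locally in $C^1$ to $b(\theta)=\nabla_\theta\log\pi(\theta|\eta)|_{\eta=\eta_\star(\theta)}$.

Suppose that the Jacobian of $b$ is not symmetric at some point. After relabeling coordinates, there is a ball on which $\partial_2[b_N]_1-\partial_1[b_N]_2\ge\kappa'>0$ for all large $N$. Take a smooth $\zeta$ supported in this ball and equal to one near the closure of a smaller ball $B$. With $w=\zeta^2$, put
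$$
G=\big(-\partial_2w-[b_N]_2w,\ \ \partial_1w+[b_N]_1w,\ 0,\dots,0\big)^\top.
$$
Then $\|G\|^2\le C\zeta^2$, and
$$
\operatorname{div}G+b_N^\top G=w\,(\partial_2[b_N]_1-\partial_1[b_N]_2)\ge\kappa'\zeta^2.
$$
Let $\tilde\theta_N=\hat\theta_N-\epsilon N^{-2}V_N^{-1}G(x)$. Stein's identity [2] gives, for every $\theta_0$,
$$
\mathrm{MSE}(\tilde\theta_N)-\mathrm{MSE}(\hat\theta_N)\le-N^{-2}(2\kappa'\epsilon-C\epsilon^2)\,\mathbb E\,\zeta(x)^2.
$$
Since $\mathbb E\,\zeta(x)^2\to1$ uniformly for $\theta_0\in B$, a small $\epsilon$ gives a second-order improvement.

If no improvement exists, the Jacobian is therefore symmetric, and locally $b=\nabla\Psi$. The function $\Xi(\theta)=\log\pi(\theta|\eta_\star(\theta))-\Psi(\theta)$ has gradient $(\nabla\eta_\star)^\top\nabla_\eta\log\pi$. Complete $\eta_\star$ to a local coordinate system. In these coordinates, $\Xi$ depends only on $\eta_\star$, so $\Xi=\mathscr P(\eta_\star)$ for a $C^1$ function $\mathscr P$. Comparing gradients and using the full rank of $\nabla\eta_\star$ gives (13). ∎

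### F. Proof of Corollary 2.1

Let $S=P+V_N$ and $A_N=N(\Phi^\top\Phi)^{-1}$. SURE minimizes $x^\top S^{-1}A_NS^{-1}x-2\operatorname{Tr}(A_NS^{-1})$ [10, Remark 2], which converges locally in $C^2$ to $W$. By compactness and the implicit function theorem, on an open set the SURE rule converges in $C^1$ to the minimizer $\eta_\star$ of $W$. By the construction in Appendix E, it suffices to find a point of this set where $b=-P(\eta_\star)^{-1}\theta$ has an asymmetric Jacobian.

This Jacobian equals $-P^{-1}+2B_1(\nabla^2_{\eta\eta}W)^{-1}B_2^\top$. The $k$th columns of $B_1$ and $B_2$ are $\partial_{\eta_k}(P^{-1})\theta$ and $\partial_{\eta_k}(P^{-1}\Sigma^{-1}P^{-1})\theta$, respectively.

If the Jacobian is symmetric, then either $B_1$ has dependent columns, or the range of $B_2$ lies in that of $B_1$. The column of $B_2$ for the scale $c$ is $-(2/c)P^{-1}\Sigma^{-1}P^{-1}\theta$. In both cases, the matrix in (14) annihilates $P^{-1}\theta$ for some $\eta$ and some unit vector $v$.

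The pairs $(\eta,v)$ form a manifold of dimension $2n_\eta$. Near each pair, select $2n_\eta+1$ independent rows of that matrix. The corresponding solutions $\theta$ lie in a $C^1$ image of a space of dimension $n_\theta-1$. The Jacobian is therefore symmetric only on a Lebesgue null set, which proves the first claim.

For the TC kernel, $P=c\,U\operatorname{diag}(p)U^\top$. Here $U$ is the upper triangular matrix of ones, $p_k=\alpha^k(1-\alpha)$ for $k<n_\theta$, and $p_{n_\theta}=\alpha^{n_\theta}$. Multiply the matrix in (14) by $U^{-1}$ on the left and by $U^{-\top}$ on the right.

If $v_0\ne0$, the result is tridiagonal with nonzero off-diagonal entries, so its rank is at least $n_\theta-1$. If $v_0=0$, it is diagonal, and for $k<n_\theta$ its $k$th entry is $p_k$ times a nonzero affine function of $k$. Its rank is then at least $n_\theta-2$. Both bounds exceed $2n_\eta=4$ when $n_\theta\ge7$. ∎
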